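# A Short Convergence Proof for Two-Time-Scale Gradient Descent-Ascent Dynamics under Delays and Two-Sided PŁ Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Do and Doan stated an exponential convergence rate for delayed two-time-scale gradient descent-ascent dynamics, with explicit small step sizes, on smooth objectives that have a saddle point and satisfy the two-sided Polyak-Łojasiewicz conditions. We give a short, self-contained proof with their Lyapunov function, their step sizes and their stated rate, which is twice the rate reached in their argument. The main step is an induction showing that the delayed gradient equals the current gradient up to a small relative error. The Lyapunov function therefore decays at every instant, and no memory term is needed. The original statement leaves the initial history unspecified, and we take it to be constant. For general continuous histories the stated inequality can fail, and we prove the same rate with a corrected prefactor.**

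***Index Terms*—Gradient descent-ascent, delays, Polyak-Łojasiewicz conditions.**

## I. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^n} f(x,y), \tag{1}$$

where $f$ is smooth but need not be convex in $x$ or concave in $y$. Gradient descent-ascent moves $x$ against its partial gradient and $y$ along its own. When gradients take time to compute or transmit, both variables are driven by information that is $\tau$ time units old.

Do and Doan [1, Theorem III.3] studied these dynamics under the two-sided Polyak-Łojasiewicz (PŁ) conditions with constant $\mu$. Their theorem states that, for explicit step sizes $\alpha$ and $\beta$, a coupling Lyapunov function satisfies $V(t)\le e^{-\mu\alpha t}V(0)$. Theirs is the only proof we know of. It estimates the derivatives of two Lyapunov functions separately, and each estimate contains an integral of past squared gradients. These integrals are then removed by a lemma on integro-differential inequalities, which uses exponential weights and an exchange of the order of integration. The argument also imports a Danskin-type lemma and a quadratic growth theorem. It ends with the exponent $\mu\alpha/2$ [1, Eq. (20)].

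**Main contributions.** We prove the theorem with the stated exponent $\mu\alpha$, for the dynamics started from a constant history. The proof consists of one quadratic estimate and one induction over delay intervals. It uses no integro-differential inequality for $V$, and the standard facts it needs about $\max_y f(x,y)$ are proved here in a few lines. It also covers step sizes that are larger by a factor of order $(L/\mu)^5$, where $L$ is the smoothness constant.

The theorem in [1] names no initial history. Section IV, which is not needed for the main proof, shows that some restriction on the history is unavoidable and gives a bound valid for every continuous history.

### A. Related works

**Min-max optimization.** Yang, Kiyavash and He [2] proved linear convergence of alternating gradient descent-ascent under the two-sided PŁ conditions, using a weighted sum of the two gaps in (4) below. Doan [3] analyzed the continuous-time dynamics without delay. Our Lemma III.1 is a compact version of that kind of computation, with an error term retained. The facts in Lemma II.1 are known from [2], [4], [5]. Mourrat [6] showed that the flow can have periodic orbits if the two time scales are equal.

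**Optimization under delays.** Adibi, Mitra and Hassani [7] treated delayed methods for convex-concave and strongly convex-strongly concave problems. The integro-differential lemma of [1] is adapted from a sequence result of Feyzmahdavian and Johansson [8].

Our treatment of the delay is closer to the literature on delay differential equations. It is a classical theme there that equations with small delays behave like ordinary ones [9], [10]. The closest precedent for our Lemma III.2 is the forward-backward estimate of Haskovec and Markou [11], [12]. They compare past and present values of a dissipation functional in delayed flocking models, in particular for constant initial data. The idea of such a comparison is thus not ours. What we add is an elementary inductive version for the gradient vector, and the observation that it reduces the theorem of [1] to an undelayed computation.

## II. Two-Time-Scale Gradient Descent-Ascent Dynamics

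For a delay $\tau>0$ and step sizes $\alpha,\beta>0$, the dynamics are

$$\begin{aligned}\dot x(t)&=-\alpha\nabla_x f(x(t-\tau),y(t-\tau)),\\ \dot y(t)&=\beta\nabla_y f(x(t-\tau),y(t-\tau)),\qquad t>0.\end{aligned}\tag{2}$$

Except in Section IV, they start from the constant history

$$(x(t),y(t))=(x(0),y(0))\qquad\text{for } t\le 0. \tag{3}$$

Integrating over successive intervals of length $\tau$ gives a unique continuous solution, which is continuously differentiable for $t>0$.

**Main ideas of technical analysis.** Write $\Phi(x)=\max_y f(x,y)$. As in [1], let

$$V_1(x)=\Phi(x)-\min\Phi,\qquad V_2(x,y)=\Phi(x)-f(x,y),\qquad V=V_1+\frac{\gamma\alpha}{\beta}V_2, \tag{4}$$

where $\gamma>0$. We abbreviate $V(x(t),y(t))$ to $V(t)$. All our estimates are in terms of the scaled gradient

$$g(t)=(p(t),q(t))=\Big(\sqrt\alpha\,\nabla_x f(x(t),y(t)),\ \sqrt\beta\,\nabla_y f(x(t),y(t))\Big).$$

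Without delay, our choice of parameters gives $\dot V+\mu\alpha V\le-\frac14\|g\|^2$. This margin absorbs any gradient error that is a small multiple of $\|g(t)\|$. We show that the delay error $g(t-\tau)-g(t)$ is of this kind.

The hypotheses below are those of [1] and are in force throughout. All norms are Euclidean.

**Assumption II.1.** *The function $f$ is differentiable, and there is $L>0$ such that both $G=\nabla_x f$ and $G=\nabla_y f$ satisfy*

$$\|G(x,y)-G(x',y')\|\le L\|x-x'\|+L\|y-y'\|\qquad\text{for all } x,x',y,y'.$$

**Assumption II.2.** *For every $x$, the set $\mathcal Y^\star(x)$ of maximizers of $f(x,\cdot)$ is nonempty.*

**Assumption II.3.** *There is a point $(x^\star,y^\star)$ with $f(x^\star,y)\le f(x^\star,y^\star)\le f(x,y^\star)$ for all $x,y$.*

**Assumption II.4** (two-sided PŁ conditions). *There is $\mu\in(0,L]$ such that, for all $x,y$,*

$$2\mu\big[f(x,y)-\min_u f(u,y)\big]\le\|\nabla_x f(x,y)\|^2,\qquad 2\mu V_2(x,y)\le\|\nabla_y f(x,y)\|^2. \tag{5}$$

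Assumption II.3 ensures that $\Phi$ attains its minimum, at $x^\star$. We put $\kappa=L/\mu\ge1$.

The following lemma is standard [2], [4], [5]. We include a proof so that nothing has to be imported. Its first step is the usual variational argument for error bounds, in the manner of Ekeland's principle.

**Lemma II.1.** *The function $\Phi$ is differentiable, and for all $x,y$,*

$$\|\nabla\Phi(x)-\nabla_x f(x,y)\|\le\kappa\|\nabla_y f(x,y)\|,\qquad 2\mu V_1(x)\le\|\nabla\Phi(x)\|^2. \tag{6}$$

*Proof.* Fix $x,y$, and let $\bar y$ be a point of the closed set $\mathcal Y^\star(x)$ nearest to $y$. By (5), the function $h=\sqrt{2V_2(x,\cdot)/\mu}$ has $\|\nabla h\|\ge1$ wherever $h>0$. For $0<c<1$, a minimizer $v$ of the coercive function $h(\cdot)+c\|\cdot-y\|$ must therefore have $h(v)=0$. Hence $c\|\bar y-y\|\le c\|v-y\|\le h(y)$. Letting $c\to1$ and using (5) again,

$$\|\bar y-y\|\le h(y)\le\|\nabla_y f(x,y)\|/\mu. \tag{7}$$

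Since $\nabla_y f(x,\bar y)=0$, we have for every $x'$

$$0\le\Phi(x')-f(x',\bar y)\le\frac{\|\nabla_y f(x',\bar y)\|^2}{2\mu}\le\frac{L^2}{2\mu}\|x'-x\|^2.$$

So $\Phi$ is differentiable at $x$, with $\nabla\Phi(x)=\nabla_x f(x,\bar y)$. The first bound in (6) now follows from (7) and Assumption II.1. The second follows from (5) at $(x,\bar y)$, because $\min_u f(u,\bar y)\le\min\Phi$. □

## III. Main results

The first lemma measures how much gradient error $V$ tolerates. It does not use (3).

**Lemma III.1.** *Let $\gamma=8\kappa^2$ and $\beta=16\kappa^2\alpha$. Then, for $t>0$,*

$$\dot V(t)+\mu\alpha V(t)\le-\tfrac14\|g(t)\|^2+\tfrac32\|g(t)\|\,\|g(t-\tau)-g(t)\|. \tag{8}$$

*Proof.* Here $V=V_1+\frac12V_2$. We omit the argument $t$ and put $d=\sqrt\alpha\,(\nabla\Phi(x)-\nabla_x f(x,y))$. By (5), (6) and $\alpha/\beta=1/(16\kappa^2)\le1/16$,

$$\|d\|\le\tfrac14\|q\|,\qquad \mu\alpha V\le\tfrac12\|p+d\|^2+\tfrac1{64}\|q\|^2. \tag{9}$$

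The chain rule gives $\dot V=-\langle w,g(t-\tau)\rangle$, where $w=(p+\frac32d,\ \frac12q)$. By (9) and $-2\langle p,d\rangle\le\|p\|^2+\|d\|^2$,

$$\begin{aligned}\mu\alpha V-\langle w,g\rangle&\le-\tfrac12\|p\|^2-\tfrac12\langle p,d\rangle+\tfrac12\|d\|^2-\tfrac{31}{64}\|q\|^2\\&\le-\tfrac14\|p\|^2+\tfrac34\|d\|^2-\tfrac{31}{64}\|q\|^2\ \le\ -\tfrac14\|g\|^2.\end{aligned}$$

Adding $\langle w,g-g(t-\tau)\rangle$ and using $\|w\|\le\|g\|+\frac32\|d\|\le\frac32\|g\|$ gives (8). □

The second lemma is our entire treatment of the delay. Define

$$\delta=L(\alpha+\beta)\tau,\qquad E(t)=\max_{t-\tau\le s\le t}\|g(s)-g(t)\|.$$

**Lemma III.2.** *If (3) holds and $\delta\le1/4$, then $E(t)\le4\delta\|g(t)\|$ for all $t$.*

*Proof.* Assumption II.1 gives

$$\|g(t)-g(s)\|\le L\sqrt{\alpha+\beta}\,\big(\|x(t)-x(s)\|+\|y(t)-y(s)\|\big).$$

The speed $\|\dot x(u)\|+\|\dot y(u)\|$ is zero for $u<0$. For $u>0$ it is at most $\sqrt{\alpha+\beta}\,\|g(u-\tau)\|$, by (2) and Cauchy-Schwarz. For $u\in[t-\tau,t]$ we have $\|g(u-\tau)\|\le\|g(t-\tau)\|+E(t-\tau)$. Therefore

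$$E(t)\le\delta\big(\|g(t-\tau)\|+E(t-\tau)\big). \tag{10}$$

The claim holds for $t\le0$, where $E(t)=0$. If it holds at $t-\tau$, then $E(t-\tau)\le\|g(t-\tau)\|$, and (10) yields

$$E(t)\le2\delta\|g(t-\tau)\|\le2\delta\|g(t)\|+\tfrac12E(t).$$

This is the claim at $t$. Induction on $\lceil t/\tau\rceil$ completes the proof. □

The theorem follows by substituting one lemma into the other.

**Theorem III.3.** *Under Assumptions II.1–II.4, let $(x(t),y(t))$ solve (2) with the constant history (3). Take $\gamma=8L^2/\mu^2$ and*

$$\alpha=\frac{\mu^7}{2^{14}L^8\tau},\qquad\beta=\frac{\mu^5}{2^{10}L^6\tau}, \tag{11}$$

*or, more generally, any positive step sizes with*

$$\beta=16\kappa^2\alpha,\qquad L(\alpha+\beta)\tau\le\tfrac1{32}. \tag{12}$$

*Then, for all $t\ge0$,*

$$V(x(t),y(t))\le e^{-\mu\alpha t}\,V(x(0),y(0)). \tag{13}$$

**Remark III.1.** *The choice (11) is that of [1, Theorem III.3] and gives $\mu\alpha=1/(2^{14}\kappa^8\tau)$. Condition (12) also allows $\beta=1/(64L\tau)$, which gives $\mu\alpha=1/(2^{10}\kappa^3\tau)$.*

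*Proof.* The step sizes (11) satisfy (12), since $\beta/\alpha=16\kappa^2$ and $\delta\le2L\beta\tau\le2^{-9}$. Under (12), Lemma III.2 gives $\|g(t-\tau)-g(t)\|\le\frac18\|g(t)\|$. By Lemma III.1, for $t>0$,

$$\dot V+\mu\alpha V\le\big(-\tfrac14+\tfrac3{16}\big)\|g\|^2=-\tfrac1{16}\|g\|^2. \tag{14}$$

Hence $e^{\mu\alpha t}V(t)$ is nonincreasing on $[0,\infty)$, which proves (13). □

## IV. Examples and other initial histories

We give two examples in which (13) fails without (3), and prove what holds in its place. Throughout, $\gamma=8\kappa^2$ and (12) holds.

**Waiting for the first gradient.** The proof of [1, Lemma III.2] sets the gradient terms to zero at nonpositive times. If this is read as part of the dynamics, the state is frozen on $[0,\tau]$ and follows (2) afterwards. Then $V(\tau)=V(0)$. Unless $V(0)=0$, no bound $V(t)\le e^{-\sigma t}V(0)$ with $\sigma>0$ can hold for all $t\ge 0$.

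This trajectory is the solution of (2)–(3) shifted by $\tau$, so our proof still applies. By (9), $\mu\alpha V\le\|p\|^2+\|d\|^2+\frac1{64}\|q\|^2\le\|g\|^2$. Thus (14) gives

$$V(t)\le e^{-\frac{17}{16}\mu\alpha(t-\tau)}V(0)\qquad\text{for } t\ge\tau.$$

In particular, (13) holds under this convention for all $t\ge17\tau$.

**Arbitrary continuous histories.** Take $f(x,y)=(x^2-y^2)/2$ and the history $(x(s),y(s))=(s,0)$ on $[-\tau,0]$. Then $V(0)=0$, whereas $x(\tau)=\alpha\tau^2/2$ and so $V(\tau)>0$. A bound valid for all histories must therefore involve more than $V(0)$. The next one reduces to (13) when the history is constant.

**Proposition IV.1.** *Under Assumptions II.1–II.4, with $\gamma=8\kappa^2$ and (12), let $(x(t),y(t))$ solve (2) with any continuous history on $[-\tau,0]$. Put $H=\max_{s,s'\in[-\tau,0]}\|g(s)-g(s')\|$. Then, for all $t\ge0$,*

$$V(t)\le e^{-\mu\alpha t}\big(V(0)+576\,\tau H^2\big).$$

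*Proof.* Extend the history as a constant to the left of $-\tau$, and let $r(t)=8He^{-t/\tau}$. We claim that $E(t)\le4\delta\|g(t)\|+r(t)$ for all $t$. For $t\le0$ this holds because $E(t)\le H\le r(t)$.

For $t>0$, the part of $[t-\tau,t]$ to the left of $0$ adds at most $H\mathbf 1_{\{t<\tau\}}\le\frac e8r(t)$ to the right side of (10). If the claim holds at $t-\tau$, then, since $r(t-\tau)=e\,r(t)$,

$$E(t)\le2\delta\|g(t-\tau)\|+e\big(\delta+\tfrac18\big)r(t)\le2\delta\|g(t)\|+\tfrac12E(t)+\tfrac12r(t).$$

The claim follows by induction. Lemma III.1 now gives

$$\dot V+\mu\alpha V\le-\tfrac1{16}\|g\|^2+\tfrac32\|g\|\,r\le9r^2=576H^2e^{-2t/\tau}.$$

Multiply by $e^{\mu\alpha t}$ and integrate, using $\mu\alpha\tau\le\delta\le1$. □
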